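\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip,fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Reg}{\mathrm{Reg}}
\allowdisplaybreaks

\title{Wasserstein Distributionally Robust Online Learning\\ When the Adversary Can Save and Borrow}
\author{Claude}
\date{Autonomous unpublished manuscript}

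\begin{document}
\maketitle

\begin{abstract}
In online Wasserstein distributionally robust optimization (DRO), the adversary's transport budget expires at the end of each round. We let it move budget between rounds, which leaves the offline benchmark unchanged, and determine the minimax regret. Saving alone makes the regret of the distributional best-response algorithm linear, although $\sqrt T$ is achievable with a known horizon $T$ and $\sqrt{T\log T}$ without one. If the adversary can also borrow, the optimal rate is $T^{2/3}$ with a known horizon and $T/(\log T\cdot\log\log T\cdot\log\log\log T\cdots)$ without one. In the last case we find the sharp constant and characterize the achievable rates by an integral test.
\end{abstract}

\section{Introduction}

A decision $x\in\cX\subseteq\RR^n$ that is trained on data from a distribution $\bP^\star$ on $\cZ\subseteq\RR^m$ may be deployed under a different distribution $\bQ$, where it incurs the expected loss $f(x,\bQ):=\EE_{z\sim\bQ}[\ell(x,z)]$. Wasserstein DRO \cite{MEK,BM,GK} lets an adversary choose $\bQ$ subject to a transport budget $\rho>0$. Writing $\W_p$ for the $p$-Wasserstein distance, $p\in[1,\infty)$, and $\bB^p_\rho(\bP):=\{\bQ:\W_p^p(\bQ,\bP)\le\rho\}$, the problem is
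\begin{equation}\label{eq:dro}
V^\star:=\min_{x\in\cX}V(x),\qquad V(x):=\sup_{\bQ\in\bB^p_\rho(\bP^\star)}f(x,\bQ).
\end{equation}
Chen, Fattahi and Shafiee \cite{CFS} solve \eqref{eq:dro} from a stream of samples by means of a repeated game in which the adversary receives the budget $\rho$ in every round. Their best-response algorithm drives $\Gap(x):=V(x)-V^\star$ to zero at a polynomial rate.

A model that is trained on a stream is often in use while it learns, and test-time perturbations need not be spread evenly over time. An attacker may wait for a vulnerable version of the model, or spend most of its resources before the model has seen much data. Against a fixed decision, such timing gains nothing, so $V^\star$ is still the best loss per round that can be guaranteed when $\bP^\star$ is known. A learner, however, has to change its decision. This leads to the question we study:
\begin{quote}
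\emph{Can a learner still compete with the offline value \eqref{eq:dro} when the adversary may move its transport budget between rounds?}
\end{quote}

\subsection{Summary of Contributions}

The adversary earns $\rho$ per round and spends at most $\rho T$ in $T$ rounds. Regret is the learner's total loss minus $TV^\star$. Let
\[
L(T):=\log T\cdot\log\log T\cdot\log\log\log T\cdots,
\]
where the product continues as long as the factors exceed one. For bounded losses that are convex and Lipschitz in $x$, the minimax rates are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
The budget & Known horizon & Unknown horizon\\
\midrule
expires in each round & $\sqrt T$ & $\sqrt T$\\
can be saved & $\sqrt T$ & $\sqrt{T\log T}$\\
can be saved and borrowed & $T^{2/3}$ & $T/L(T)$\\
\bottomrule
\end{tabular}
\end{center}
The first row follows from standard arguments and is shown for comparison. Lower bounds in the last column hold for infinitely many $T$.

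\begin{enumerate}[label=$\diamond$]
\item If the horizon is known and the adversary may overdraw by $B$ rounds of income, the minimax regret is of order $\sqrt T+\min\{B,T^{2/3}\}$ (Theorem~\ref{thm:known}).
\item If the horizon is unknown and $B$ is finite, it is of order $\sqrt{T\log T}$. Every horizon-free learner with the optimal rate for expiring budgets, including that of \cite{CFS}, has linear worst-case regret against an adversary that only saves (Theorem~\ref{thm:save} and Corollary~\ref{cor:br}).
\item Our main result concerns an unknown horizon and unlimited borrowing. The minimax regret is then $\frac{\log 2}{2}\,GD\,T/L(T)$ to leading order, where $G$ is the Lipschitz constant of the loss in $x$ and $D$ is the diameter of $\cX$ (Theorem~\ref{thm:main}). An integral test describes the achievable rates, and it is unchanged when constants may depend on $\bP^\star$ (Theorem~\ref{thm:test}).
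\item Re-averaging the outputs of the algorithm of \cite{CFS} attains the rate $T/L(T)$ with one subgradient step per round, also for unbounded losses (Proposition~\ref{prop:avg}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Learning Wasserstein DRO Solutions.}
The closest work is \cite{CFS}, which builds on the oracle-based method of \cite{CFS2} and treats expiring budgets. Lee and Raginsky \cite{LR} prove square-root excess risk bounds at a fixed radius. Our Lemma~\ref{lem:conc} is a bound of this type, proved with the monotonicity device of \cite{CFS}, and we claim no novelty for it. The method of \cite{SND} fixes the dual price of transport in advance. In our problem that price must be learned, and the difficulty is the cost of revising it.

\paragraph{Budgets and Non-Additive Objectives.}
Attacks on a stream under a total budget are studied from the attacker's side in \cite{Mla}. The constrained adversaries of \cite{RST} reveal their moves, and in pacing problems \cite{Bra} the budget belongs to the learner. Mean--variance learning also penalizes changes of decision \cite{SLM,VZ,VBZ}, and a $T^{2/3}$ rate is known for mean--variance bandits \cite{SLM,VZ}. Our $T^{2/3}$ rate comes from a similar choice of when to commit. Monotone action sequences are imposed as a constraint in \cite{NC}, whereas monotone prices arise here from duality.

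\paragraph{Unknown Horizons.}
In familiar online problems, not knowing the horizon costs a constant factor in minimax regret \cite{LS,HLPR,BK}, and estimation at arbitrary stopping times can cost an iterated logarithm \cite{KG}. Here it rules out every bound $T^{1-\delta}$ with $\delta>0$. The function $L$ is classical in universal coding and unbounded search \cite{Elias,BY}. We are not aware of an earlier minimax regret rate of this form.

\subsection{Notation and Outline}

Norms are Euclidean, logarithms are natural, $[T]:=\{1,\dots,T\}$ and $u_+:=\max\{u,0\}$. Formally, $L(t):=1$ for $0<t\le e$ and $L(t):=\log t\cdot L(\log t)$ for $t>e$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. A supremum over $\bP^\star$ ranges over all distributions on $\cZ$ with a finite $p$-th moment. Ties are broken by a fixed measurable rule.

Section~\ref{sec:setup} defines the game and the algorithms. Section~\ref{sec:analysis} states the regret bounds, and Section~\ref{sec:examples} describes the two problems used for the lower bounds. The proofs are in the appendix.

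\section{Problem Setup}\label{sec:setup}

A \emph{problem} is a tuple $(\cX,\cZ,\ell,p,\rho)$. The learner knows the problem but not $\bP^\star$. The following conditions, which are implied by those of \cite{CFS}, hold throughout.

\begin{assumption}[Regularity]\label{asp:reg}~
\begin{enumerate}
\item The set $\cX$ is convex and compact with diameter $D>0$, the set $\cZ$ is closed and convex, and $\bP^\star$ has a finite $p$-th moment.
\item The loss is continuous, $|\ell(x,z)|\le g(1+\|z\|^p)$ for some $g>0$, and each $\ell(\cdot,z)$ is convex and $G$-Lipschitz.
\end{enumerate}
\end{assumption}

We call a problem \emph{bounded} if it also satisfies the next condition, as it does whenever $\cZ$ is compact.

\begin{assumption}[Bounded Loss]\label{asp:bdd}
The values of $\ell$ lie in an interval of length $M$, where $M\ge GD$.
\end{assumption}

Let $\hat z_1,\hat z_2,\dots$ be i.i.d.\ samples from $\bP^\star$, and let $\hat\bP_t$ be the empirical distribution of the first $t$. In round $t$, the learner plays $x_t\in\cX$ as a function of $\hat z_1,\dots,\hat z_t$ and independent randomness. It is \emph{horizon-free} if its rule does not depend on $T$. An adversary with \emph{credit} $B\in[0,\infty]$ chooses distributions $\bQ_1,\dots,\bQ_T$ on $\cZ$ such that
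\begin{equation}\label{eq:budget}
\sum_{s=1}^t\W_p^p(\bQ_s,\bP^\star)\le\rho\min\{t+B,\,T\}\qquad\text{for all }t\in[T].
\end{equation}
With $B=0$ it can only save. With $B=\infty$ it chooses the marginals of a distribution within transport cost $\rho T$ of the product $(\bP^\star)^{\otimes T}$, where costs add over rounds. We define
\[
\Reg^B_T:=\sup_{\bQ_1,\dots,\bQ_T\text{ satisfying }\eqref{eq:budget}}\ \sum_{t=1}^Tf(x_t,\bQ_t)-TV^\star,
\qquad
\Gap_{1:T}:=\sum_{t=1}^T\Gap(x_t).
\]
The second quantity is the regret for expiring budgets, and $0\le\Gap_{1:T}\le\Reg^0_T\le\Reg^B_T\le\Reg^\infty_T$. Our upper bounds thus allow the adversary to see all decisions in advance. Our lower bounds use only sequences $\bQ_1,\dots,\bQ_T$ that are fixed before the data are drawn.

As in \cite{CFS}, the learner's data come from $\bP^\star$ alone. This is the situation that calls for DRO: if $\bQ_t$ were revealed after each round, online gradient descent on $f(\cdot,\bQ_t)$ would have regret $O(\sqrt T)$. The first lemma shows that credit does not change the benchmark.

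\begin{lemma}[Fixed Decisions]\label{lem:fixed}
For every $x\in\cX$,
\[
\Reg^\infty_T\le T\,\Gap(x)+G\sum_{t=1}^T\|x_t-x\|.
\]
In particular, $\Reg^\infty_T\le GDT$, and always playing the same minimizer of $V$ has zero regret.
\end{lemma}

For a bounded problem and a \emph{price} $\lambda\ge0$, let
\[
h(x,z,\lambda):=\sup_{z'\in\cZ}\{\ell(x,z')-\lambda\|z'-z\|^p\},\qquad H(x,\lambda):=\lambda\rho+\EE_{\bP^\star}[h(x,z,\lambda)],
\]
and define $\hat H_t$ in the same way from $\hat\bP_t$. Both $H$ and $\hat H_t$ are convex, continuous, and $G$-Lipschitz in $x$. Strong duality \cite[Theorem~1]{BM} gives, for every center $\bP$ and radius $r>0$,
\begin{equation}\label{eq:dual}
\sup_{\bQ\in\bB^p_r(\bP)}f(x,\bQ)=\inf_{\lambda\ge0}\{\lambda r+\EE_\bP[h(x,z,\lambda)]\}.
\end{equation}
This also holds for $r=0$, since $h$ decreases to $\ell$ as $\lambda\to\infty$. A price above $\bar\lambda:=M/\rho$ gives a larger value of $H$ than the price zero, so $V^\star$ is the minimum of $H$ over $\cX\times[0,\bar\lambda]$.

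\begin{lemma}[Uniform Concentration]\label{lem:conc}
For a bounded problem, let $\Delta_t:=\sup_{x\in\cX,\lambda\ge0}|\hat H_t(x,\lambda)-H(x,\lambda)|$. There is a universal constant $C_0$ such that, for all $u\ge0$,
\[
(\EE\Delta_t^2)^{1/2}\le C_0M\sqrt{n/t},\qquad
\Pr\Big(\Delta_t>M(C_0\sqrt n+\sqrt u)/\sqrt t\Big)\le e^{-2u}.
\]
\end{lemma}

One may instead measure the spending in round $t$ from the moving center $\hat\bP_t$, as in the game of \cite{CFS}. By \eqref{eq:dual}, this changes the regret by at most $\sum_t\Delta_t$, whose mean is $O(\sqrt T)$. Our upper bounds for bounded problems, and our lower bounds of order larger than $\sqrt T$, therefore hold for that version too.

Our first algorithm uses the compact convex sets of nearly optimal pairs
\[
\cS_t(\beta,\mu):=\Big\{(x,\lambda)\in\cX\times[0,\mu]:\ \hat H_t(x,\lambda)\le\min_{\cX\times[0,\mu]}\hat H_t+4\beta\Big\}.
\]
It selects the highest price that the data have not ruled out, and solves $O(\log T)$ convex programs in total.

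\begin{algorithm}[ht]
\caption{\texttt{Highest Plausible Price}}\label{alg:price}
\begin{algorithmic}
\STATE \textbf{Initialize:} $\lambda^{-1}=\bar\lambda$, and $t_k=18^k$ for $k\ge0$
\FOR{$k=0,1,2,\dots$, in round $t_k$}
\STATE If $T$ is known, set $u_k=\log(T/t_k)$ and $\mu_k=\lambda^{k-1}$. Otherwise set $u_k=\log t_{k+1}$ and $\mu_k=\bar\lambda$.
\STATE Set $\beta_k=M(C_0\sqrt n+\sqrt{u_k})/\sqrt{t_k}$.
\STATE Choose $(x^k,\lambda^k)\in\cS_{t_k}(\beta_k,\mu_k)$ with the largest price.
\STATE Play $x^k$ in rounds $t_k\le t<t_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our second algorithm slows down any given learner. A \emph{rate function} is a nonincreasing $\epsilon:(0,\infty)\to(0,1]$ such that $\epsilon(t)\to0$ as $t\to\infty$ and $\sqrt t\,\epsilon(t)$ is eventually nondecreasing. An example is $1/L$. The measure $\omega(du):=\epsilon(u)\,du/u$ has infinite mass near zero, so the window in Algorithm~\ref{alg:avg} is always defined.

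\begin{algorithm}[ht]
\caption{\texttt{Slow Re-Averaging}}\label{alg:avg}
\begin{algorithmic}
\REQUIRE A base learner with outputs $y_1,y_2,\ldots\in\cX$, a rate function $\epsilon$, and $w>0$
\FOR{$t=1,2,\dots$}
\STATE Obtain $y_t$, and define $s(t)$ by $\omega([s(t),t])=w$.
\STATE Play $x_t=w^{-1}\int_{s(t)}^t y_{\lceil u\rceil}\,\omega(du)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:analysis}

The price attached to a decision is the adversary's marginal gain from one more unit of budget. The adversary profits by moving budget from rounds with a low price to rounds with a high price. The next lemma bounds this profit.

\begin{lemma}\label{lem:price}
For a bounded problem, $B<\infty$, and any $\lambda_1,\dots,\lambda_T\ge0$,
\[
\Reg^B_T\le\sum_{t=1}^T\big(H(x_t,\lambda_t)-V^\star\big)+\rho B\lambda_1+\rho\sum_{t=1}^{T-1}(t+B)(\lambda_{t+1}-\lambda_t)_+ .
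\]
If all $\lambda_t$ are equal, the first sum alone bounds $\Reg^\infty_T$.
\end{lemma}

When $B=0$, lowering the price is free, which explains the choice made in Algorithm~\ref{alg:price}. When $B$ is large, changes in both directions are costly, and a learner that knows $T$ does better by committing to one decision.

\begin{theorem}[Known Horizon]\label{thm:known}
Let $T\ge1$ and $B\in[0,\infty]$.
\begin{enumerate}
\item For every bounded problem, some learner satisfies
\[
\sup_{\bP^\star}\EE\,\Reg^B_T\le CM\sqrt n\,\big(\sqrt T+\min\{B,T^{2/3}\}\big).
\]
\item In the problem of Section~\ref{sec:option}, every learner satisfies
\[
\sup_{\bP^\star}\EE\,\Reg^B_T\ge c\,\big(\sqrt T+\min\{B,T^{2/3}\}\big).
\]
The left side is also at least $c\min\{B,(T/\Gamma)^2\}$, where $\Gamma:=\sup_{\bP^\star}\EE\,\Gap_{1:T}$.
\end{enumerate}
\end{theorem}

The doubling trick does not remove the need to know $T$, because the adversary keeps its savings when the learner restarts.

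\begin{theorem}[Unknown Horizon, Finite Credit]\label{thm:save}~
\begin{enumerate}
\item For every bounded problem, the horizon-free version of Algorithm~\ref{alg:price} satisfies, for all $T$ and $B$,
\[
\sup_{\bP^\star}\EE\,\Reg^B_T\le CM\big(\sqrt{T(n+\log T)}+B\big).
\]
\item In the problem of Section~\ref{sec:option}, every horizon-free learner has $\sup_{\bP^\star}\EE\,\Reg^0_T\ge\sqrt{T\log T}/64$ for infinitely many $T$.
\item In the same problem, every horizon-free learner with $\sup_{\bP^\star}\EE\,\Gap_{1:T}=O(\sqrt T)$ satisfies
\[
\limsup_{T\to\infty}\frac1T\sup_{\bP^\star}\EE\,\Reg^0_T>0 .
\]
\end{enumerate}
\end{theorem}

The best-response algorithm \cite[Algorithm~1]{CFS} computes a worst-case distribution for its current iterate in $\bB^p_\rho(\hat\bP_t)$ and takes a projected subgradient step of size $D/(G\sqrt t)$ against it. Throughout, we run it with an exact oracle.

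\begin{corollary}\label{cor:br}
The conclusion of Theorem~\ref{thm:save}(iii) holds for the best-response algorithm, whether it plays its iterates or their running averages.
\end{corollary}

We now turn to the main result.

\begin{theorem}[Unknown Horizon, Unlimited Credit]\label{thm:main}
For every bounded problem,
\[
\inf_{\text{horizon-free learners}}\ \limsup_{T\to\infty}\ \frac{L(T)}{T}\,\sup_{\bP^\star}\EE\,\Reg^\infty_T\ \le\ \frac{\log2}{2}\,GD .
\]
For every $p\ge1$, equality holds in the problem of Section~\ref{sec:option}.
\end{theorem}

The bound does not involve the dimensions $n$ and $m$, the radius $\rho$, or any smoothness of the loss in $z$.

The rate has the following explanation. A learner with average regret $\epsilon(t)$ can move its price by only $O(\epsilon(t))$ between times $t$ and $2t$. By time $T$, it must have reacted to a difference of order $\epsilon(T)$ in the objective, and it cannot detect such a difference before time $\epsilon(T)^{-2}$. It must therefore cover a constant distance between these two times. The function $1/L$ is critical because $\int_{\log T}^Tdt/(tL(t))=1$ for every $T\ge e$. The next theorem shows that this is the only obstruction. For a rate function, let
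\[
I(\epsilon):=\liminf_{T\to\infty}\int_{\epsilon(T)^{-2}}^{T}\frac{\epsilon(t)}{t}\,dt,
\]
with the usual sign convention if the limits of integration are reversed.

\begin{theorem}[Integral Test]\label{thm:test}
For a rate function $\epsilon$, the following are equivalent.
\begin{enumerate}
\item $I(\epsilon)>0$.
\item Every bounded problem has a horizon-free learner with $\sup_{\bP^\star}\EE\,\Reg^\infty_T=O(T\epsilon(T))$.
\item The problem of Section~\ref{sec:inventory} has a horizon-free learner with $\EE\,\Reg^\infty_T=O(T\epsilon(T))$ for each $\bP^\star$, where the constant may depend on $\bP^\star$.
\end{enumerate}
The function $1/L$ passes this test, and no rate function that is $o(1/L)$ does.
\end{theorem}

Instance-dependent bounds therefore do not avoid the slow rate. For example, in the problem of Section~\ref{sec:inventory}, every horizon-free learner has a single distribution $\bP^\star$ under which its regret is not $O(T/\log^2T)$.

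The learner in the proof of Theorem~\ref{thm:main} solves convex programs. If we give up a factor slightly larger than two, a change of averaging weights is enough, and the loss need not be bounded.

\begin{proposition}\label{prop:avg}
Suppose that the base learner satisfies $\EE\,\Gap(y_t)=O(t^{-\gamma})$ for some $\gamma\in(0,1]$. Then Algorithm~\ref{alg:avg} with $\epsilon=1/L$ and any $w\in(0,1)$ satisfies
\[
\limsup_{T\to\infty}\frac{L(T)}{T}\,\EE\,\Reg^\infty_T\le\frac{\log2}{w}\,GD .
\]
\end{proposition}

Under the hypotheses of \cite[Corollary~1]{CFS}, the running average of the best-response iterates has gap $O((\log t/t)^{\min\{1/m,1/(2p)\}})$ with probability at least $1-1/t$. Since the gap never exceeds $GD$, this average is a valid base learner. The combined method keeps one oracle call and one subgradient step per round, and the dimension $m$ affects only lower-order terms of its regret.

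\section{Hard Instances}\label{sec:examples}

Both problems below are one-dimensional and bounded. Their losses are maxima of functions that are affine in each argument, so they also satisfy the structural assumptions of \cite{CFS}.

\subsection{Option Writing}\label{sec:option}

A trader sells $x\in[0,1]$ units of a put option at the premium $1/2$, and the underlying asset ends at $z\in[0,2]$. For any $p\ge1$, let $\rho=1/2$ and
\[
\ell(x,z)=x\big((1-pz)_+-\tfrac12\big).
\]
Here $G=1/2$ and $D=M=1$. For suitable two-point distributions, $V(x)=\theta x$ with a small $\theta$ of unknown sign. All positions are then almost equally good against an even attack, while the adversary's gain per unit of budget is proportional to $x$.

\subsection{Inventory with Congestion}\label{sec:inventory}

A retailer orders $x\in[0,1]$ at unit cost $1/2$ and sells at unit price $1$. Demand $z\in[0,2]$ beyond the capacity $1$ causes a penalty that grows with the order. Let $p=1$, $\rho=1/4$ and
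\[
\ell(x,z)=\tfrac x2-\min\{x,z\}+(x+1)(z-1)_+=\max\{x-z,\ 0,\ (x+1)(z-1)\}-\tfrac x2 .
\]
If $\bP^\star=\frac12\nu+\frac12\delta_1$ for a density $\nu$ on $[0,1]$, the optimal orders are the medians of $\nu$. Densities with an interval of medians are dense, so hard cases occur near every $\nu$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:fixed}}
Let $\bQ_1,\dots,\bQ_T$ be feasible. Averaging optimal couplings shows that $\frac1T\sum_t\bQ_t\in\bB^p_\rho(\bP^\star)$, so $\sum_tf(x,\bQ_t)\le TV(x)$. It remains to add the inequalities $f(x_t,\bQ_t)-f(x,\bQ_t)\le G\|x_t-x\|$. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}
After a shift, $0\le\ell\le M$, and hence $0\le h\le M$. Fix a probability measure $\pi$ on $\cZ$ and $\eta\in(0,1]$. Take an $\eta D$-net of $\cX$ with at most $(3/\eta)^n$ points, and split $[0,M]$ into $\lceil\eta^{-2}\rceil$ equal intervals. For each net point $x$, group the prices $\lambda$ according to the interval that contains $\EE_\pi[h(x,z,\lambda)]$.

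Two functions $h(x,\cdot,\lambda)$ in the same group are pointwise ordered. Their $L^1(\pi)$ distance is thus at most $\eta^2M$, and their $L^2(\pi)$ distance is at most $\eta M$. Since $h$ is $G$-Lipschitz in $x$ and $GD\le M$, the class $\{h(x,\cdot,\lambda)\}$ is covered by $(3/\eta)^{n+2}$ balls of radius $2\eta M$ in $L^2(\pi)$. The uniform entropy bound \cite[Theorem~2.14.1]{VW} now gives
\[
(\EE\Delta_t^2)^{1/2}\le\frac{CM}{\sqrt t}\int_0^1\sqrt{1+(n+2)\log(6/\eta)}\,d\eta\le C_0M\sqrt{n/t}.
\]
Replacing one sample changes $\Delta_t$ by at most $M/t$, so McDiarmid's inequality gives the tail bound. \qed

\subsection{Proof of Lemma~\ref{lem:price}}
Let $r_t:=\W_p^p(\bQ_t,\bP^\star)$ and $v_t:=\sum_{s\le t}(r_s-\rho)$. By \eqref{eq:budget}, $-\rho t\le v_t\le\rho B$ and $v_T\le0$. By \eqref{eq:dual}, $f(x_t,\bQ_t)\le H(x_t,\lambda_t)+\lambda_t(r_t-\rho)$. Summation by parts yields
\[
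\sum_{t=1}^T\lambda_t(r_t-\rho)=\lambda_Tv_T+\sum_{t<T}(\lambda_t-\lambda_{t+1})v_t .
\]
For a constant price, this is nonpositive. In general, it is at most
\[
\rho B\sum_{t<T}(\lambda_t-\lambda_{t+1})_++\rho\sum_{t<T}t(\lambda_{t+1}-\lambda_t)_+ .
\]
The claim follows from $\sum_{t<T}(\lambda_t-\lambda_{t+1})_+\le\lambda_1+\sum_{t<T}(\lambda_{t+1}-\lambda_t)_+$. \qed

\subsection{Proof of Theorem~\ref{thm:known}}

We begin with two lemmas that underlie all our lower bounds. For a problem with $\cX=[0,1]$, call $(\bP_\theta)_{|\theta|\le\theta_0}$, where $\theta_0>0$, a \emph{hard family} with parameters $\kappa,K>0$ and $0\le a<b\le1$ if the following conditions hold. A subscript $\theta$ indicates that $\bP^\star=\bP_\theta$.
\begin{enumerate}[label=(H\arabic*)]
\item There is $x_0\in\RR$ such that, for all $\theta$ and $\sigma\in[-1,1]$, some $\bQ_{\theta,\sigma}$ satisfies $\W_p^p(\bQ_{\theta,\sigma},\bP_\theta)\le\rho(1+\sigma)$ and $f(x,\bQ_{\theta,\sigma})=V_\theta(x)+\kappa\sigma(x+x_0)$ for all $x$.
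\item For $\theta>0$ and all $x$, we have $\Gap_\theta(x)\ge\theta(x-a)$ and $\Gap_{-\theta}(x)\ge\theta(b-x)$.
\item $\mathrm{KL}(\bP_\theta\,\|\,\bP_{-\theta})\le K\theta^2$.
\end{enumerate}
We write $\mathrm{kl}(u\|v)$ for the divergence between Bernoulli distributions, and use the standard bounds
\[
u\log(1/v)-\log2\le\mathrm{kl}(u\|v)\le\frac{(u-v)^2}{v(1-v)} .
\]

\begin{lemma}\label{lem:family}
For every $\kappa\in[1/4,1/2)$, the problem of Section~\ref{sec:option} has a hard family with $a=0$, $b=1$, $\theta_0=(1-2\kappa)/4$ and $K=8/\theta_0$.
\end{lemma}
\begin{proof}
Let $d:=(2\kappa)^{-1/p}\in(1,2]$, $q:=1/2-\kappa+\theta$ and $\bP_\theta:=q\delta_0+(1-q)\delta_d$. Write $\phi(z):=(1-pz)_+$, so that $\phi(0)=1=\max\phi$ and $\phi(d)=0$. For $z'\le d$, Bernoulli's inequality gives $(1-z'/d)^p\ge1-pz'$, and $\phi(z')=0$ for $z'>d$. Hence $\phi(z')\le\phi(z)+2\kappa|z'-z|^p$ for $z\in\{0,d\}$ and all $z'\in\cZ$. It follows that
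\[
\EE_\bQ[\phi]\le q+2\kappa\W_p^p(\bQ,\bP_\theta).
\]
Obtain $\bQ_{\theta,\sigma}$ by moving mass $\kappa(1+\sigma)$ from $d$ to $0$. This is possible because $1-q\ge2\kappa$. It costs $\rho(1+\sigma)$ and gives $f(x,\bQ_{\theta,\sigma})=(\theta+\kappa\sigma)x$. Taking $\sigma=0$ and comparing with the display shows that $V_\theta(x)=\theta x$. This proves (H1) and (H2). Finally, $q\in[\theta_0,1/2]$ for every $\theta$, so the divergence is at most $4\theta^2/(\theta_0/2)$.
\end{proof}

\begin{lemma}\label{lem:three}
Fix a hard family and a learner, and let $A_\theta(S):=\frac1S\sum_{t\le S}\EE_\theta[x_t]$.
\begin{enumerate}
\item For integers $1\le S\le T/2$,
\[
\kappa\frac{ST}{T-S}\big(A_\theta(T)-A_\theta(S)\big)\le\EE_\theta\Reg^0_T .
\]
If also $S\le B$, the absolute value of the left side is at most $\EE_\theta\Reg^B_T$.
\item For $\theta>0$, we have $A_\theta(T)\le a+\EE_\theta\Gap_{1:T}/(\theta T)$ and $A_{-\theta}(T)\ge b-\EE_{-\theta}\Gap_{1:T}/(\theta T)$.
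\item For $\theta>0$, we have $\mathrm{kl}\big(1-A_\theta(S)\,\|\,1-A_{-\theta}(S)\big)\le KS\theta^2$ and $|A_\theta(S)-A_{-\theta}(S)|\le\theta\sqrt{KS}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $\sigma_1,\dots,\sigma_T\in[-1,1]$ sum to zero and have partial sums at most $B$. Then $\bQ_t=\bQ_{\theta,\sigma_t}$ is feasible, and (H1) gives $\Reg^B_T\ge\kappa\sum_t\sigma_tx_t$. Take $\sigma_t=-1$ for $t\le S$ and $\sigma_t=S/(T-S)$ for $t>S$. This schedule needs no credit, and its negative needs credit $S$. Both claims follow from
\[
\sum_t\sigma_t\EE_\theta[x_t]=\frac{ST}{T-S}\big(A_\theta(T)-A_\theta(S)\big).
\]
(ii) Sum (H2) over the rounds and take expectations.

(iii) After round $S$, toss a coin with success probability $1-\frac1S\sum_{t\le S}x_t$. The first bound is the data processing inequality for this coin, and the second follows by Pinsker's inequality.
\end{proof}

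For the upper bounds, let $\Psi(\mu):=\min_{\cX\times[0,\mu]}H$, so that $\Psi(\bar\lambda)=V^\star$. The first two facts below follow from the definition of $\Delta_t$, and together they imply the third.
\begin{enumerate}[label=(S\arabic*)]
\item On $\cS_t(\beta,\mu)$, we have $H\le\Psi(\mu)+4\beta+2\Delta_t$.
\item If $\Delta_t\le\beta$, then $\cS_t(\beta,\mu)$ contains every point of $\cX\times[0,\mu]$ with $H\le\Psi(\mu)+2\beta$.
\item If $\Delta_t\le\beta$ and $\Delta_{t'}\le\beta'\le\beta/3$, then $\cS_{t'}(\beta',\mu)\subseteq\cS_t(\beta,\mu)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
\textbf{Part (i).} Run Algorithm~\ref{alg:price} with $T$ known. The event $E_k:=\{\Delta_{t_k}\le\beta_k\}$ fails with probability at most $(t_k/T)^2$. On $E_k$, a minimizer of $H$ over $\cX\times[0,\mu_k]$ lies in $\cS_{t_k}(\beta_k,\mu_k)$ by (S2). Its price is then at most $\lambda^k=\mu_{k+1}$, so $\Psi(\mu_{k+1})=\Psi(\mu_k)$. Outside $E_k$, (S1) gives $\Psi(\mu_{k+1})\le H(x^k,\lambda^k)\le\Psi(\mu_k)+6\Delta_{t_k}$. By Cauchy--Schwarz and Lemma~\ref{lem:conc},
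\[
\EE\,\Psi(\mu_k)-V^\star\le6\sum_{j:\,t_j\le T}C_0M\sqrt{\frac n{t_j}}\cdot\frac{t_j}{T}\le CM\sqrt{\frac nT}.
\]
The prices are nonincreasing and $\rho\lambda^0\le M$. Lemma~\ref{lem:price} and (S1) therefore give
\[
\EE\,\Reg^B_T\le CM\sqrt{nT}+\sum_{k:\,t_k\le T}17t_k\big(4\beta_k+2\EE\Delta_{t_k}\big)+MB\le CM\sqrt{nT}+MB,
\]
where we used $\sum_{t_k\le T}\sqrt{t_k}\,\big(1+\sqrt{\log(T/t_k)}\big)\le C\sqrt T$.

This suffices if $B\le T^{2/3}$. Otherwise, let $S:=\lceil T^{2/3}\rceil$, and let $\hat x_t$ minimize $\inf_\lambda\hat H_t(\cdot,\lambda)$. Then $\Gap(\hat x_t)\le2\Delta_t$. Play arbitrarily before round $S$ and play $\hat x_S$ from then on. Lemma~\ref{lem:fixed} gives
\[
\EE\,\Reg^\infty_T\le2C_0MT\sqrt{n/S}+GDS\le CM\sqrt n\,T^{2/3}.
\]

\textbf{Part (ii).} Use Lemma~\ref{lem:family} with $\kappa=1/4$, so that $\theta_0=1/8$ and $K=64$. Let $R:=\sup_{\bP^\star}\EE\,\Reg^B_T\ge\Gamma$. For $S\in[T]$ and $\theta=1/(16\sqrt S)$, Lemma~\ref{lem:three} gives
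\[
A_{-\theta}(S)-A_\theta(S)\le\frac12,\qquad A_{-\theta}(T)-A_\theta(T)\ge1-\frac{32\Gamma\sqrt S}{T}.
\]
Taking $S=T$ yields $\Gamma\ge\sqrt T/64$. Consequently, $S_0:=\min\{B,(T/(128\Gamma))^2\}\le T/4$.

If $S_0\ge1$, take $S=\lfloor S_0\rfloor$. The second difference above is then at least $3/4$, while $|A_{\pm\theta}(T)-A_{\pm\theta}(S)|\le4R/S$ by Lemma~\ref{lem:three}(i). Hence $8R/S\ge1/4$ and $R\ge S_0/64$. If $S_0<1$, the same bound follows from $R\ge1/64$. Thus $R\ge c\min\{B,(T/\Gamma)^2\}$. The first claim follows because $R\ge\Gamma\ge\sqrt T/64$ and $\max\{\Gamma,(T/\Gamma)^2\}\ge T^{2/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:save}}

\textbf{Part (i).} Now $E_k=\{\Delta_{t_k}\le\beta_k\}$ fails with probability at most $t_{k+1}^{-2}$. Since $u_{k+1}\le2u_k$ and $t_{k+1}=18t_k$, we have $\beta_{k+1}\le\beta_k/3$. By (S3), $\lambda^{k+1}\le\lambda^k$ on $E_k\cap E_{k+1}$. Lemma~\ref{lem:price} and (S1) give
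\[
\EE\,\Reg^B_T\le\sum_{k:\,t_k\le T}17t_k\big(4\beta_k+2\EE\Delta_{t_k}\big)+MB+M\sum_{k\ge0}\frac{2(t_{k+1}+B)}{t_{k+1}^2}.
\]
The first sum is at most $CM\sqrt{T(n+\log T)}$, and the remaining terms are at most $CM(1+B)$.

\textbf{Parts (ii) and (iii).} Use the hard family with $\kappa=1/4$, and let $R(T):=\sup_{\bP^\star}\EE\,\Reg^0_T$. Suppose that $\sup_{\bP^\star}\EE\,\Gap_{1:T}\le\Gamma(T)$ for all large $T$, where $0<\Gamma(T)=o(T)$.

For large $S$, set $\theta=2\Gamma(S)/S\le\theta_0$. Then $A_\theta(S)\le1/2$ by Lemma~\ref{lem:three}(ii). Part (iii) of that lemma and the lower bound on $\mathrm{kl}$ imply $1-A_{-\theta}(S)\ge\frac14\exp(-128S\theta^2)$. On the other hand, part (i) at the horizons $2S,4S,\dots,2^jS$ bounds $A_{-\theta}(2^jS)-A_{-\theta}(S)$, and part (ii) bounds $1-A_{-\theta}(2^jS)$. For every $j\ge1$, we obtain
\begin{equation}\label{eq:save}
\frac14\exp\Big(-\frac{512\,\Gamma(S)^2}{S}\Big)\le4\sum_{i=1}^j\frac{R(2^iS)}{2^iS}+\frac{\Gamma(2^jS)}{2^{j+1}\Gamma(S)} .
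\end{equation}
If (ii) fails, we may take $\Gamma(T)=\sqrt{T\log T}/64$, which also bounds $R(T)$ for large $T$. Letting $j\to\infty$ in \eqref{eq:save} gives $S^{-1/8}\le C\sqrt{\log S/S}$ for all large $S$, a contradiction.

For (iii), take $\Gamma(T)$ proportional to $\sqrt T$. The left side of \eqref{eq:save} is then a constant $v>0$, and the last term is $2^{-j/2-1}$. Fix $j$ with $2^{-j/2}\le v$. For every large $S$, some $i\le j$ satisfies $R(2^iS)/(2^iS)\ge v/(8j)$. \qed

\subsection{Proof of Corollary~\ref{cor:br}}
Let $x^\star$ minimize $V$, and let $\bQ'_t\in\bB^p_\rho(\hat\bP_t)$ be the oracle's response to the iterate $x_t$. By \eqref{eq:dual},
\[
\Gap(x_t)\le f(x_t,\bQ'_t)-f(x^\star,\bQ'_t)+2\Delta_t .
\]
The subgradient regret bound \cite[Lemma~3]{CFS} states that $\sum_{t\le T}\big(f(x_t,\bQ'_t)-f(x^\star,\bQ'_t)\big)\le\frac32GD\sqrt T$. With Lemma~\ref{lem:conc}, this gives $\sup_{\bP^\star}\EE\,\Gap_{1:T}=O(\sqrt T)$ for the iterates. By convexity, the running average at time $t$ has expected gap $O(t^{-1/2})$, uniformly in $\bP^\star$. Theorem~\ref{thm:save}(iii) therefore applies to both sequences. \qed

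\subsection{Proof of Theorem~\ref{thm:main}}

We measure time by $\Lambda(t):=\int_1^tdu/(uL(u))$ and write $T':=T/\log^3T$. The function $L$ is continuous and nondecreasing, and $L(t)\ge\log t$.

\begin{lemma}\label{lem:clock}~
\begin{enumerate}
\item $L(t)\le\log^2t$ for $t\ge e$, and $1/L$ is a rate function.
\item $\Lambda(t)-\Lambda(\log t)=1$ for $t\ge e$. For every fixed $r\ge1$, we have $\Lambda(t)-\Lambda(\log^rt)\to1$ as $t\to\infty$.
\item As $T\to\infty$, we have $\Lambda(T)-\Lambda(T')\to0$ and
\[
\sum_{T'\le t\le T}|\Lambda(t)-\Lambda(T/2)|\le(\log2+o(1))\frac{T}{L(T)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $L(t)/t$ is nonincreasing on $[1,e^e]$ by inspection. For $t\ge e^e$, it equals $\frac{\log^2t}{t}\cdot\frac{L(\log t)}{\log t}$, so by induction it is nonincreasing on $[1,\infty)$. Hence $L(t)/\log^2t=L(\log t)/\log t$ is nonincreasing and at most one for $t\ge e$. Both claims follow.

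(ii) The function $\Lambda(t)-\Lambda(\log t)$ equals one at $t=e$, and its derivative vanishes by the recursion for $L$. For large $t$,
\[
0\le\Lambda(\log^rt)-\Lambda(\log t)\le\frac{(r-1)\log\log t}{L(\log t)}=\frac{r-1}{L(\log\log t)}\to0 .
\]
(iii) We have $\Lambda(T)-\Lambda(T')\le3\log\log T/\log T'\to0$. By the proof of (i), $L(T)/L(T')\le(\log T/\log T')^2\to1$. For large $T$, each summand is at most $|\log(2t/T)|/L(T')$. Finally,
\[
\frac1T\sum_{t\le T}|\log(2t/T)|\to\int_0^1|\log(2u)|\,du=\log2 .\qedhere
\]
\end{proof}

The next lemma turns the speed limit described in Section~\ref{sec:analysis} into a lower bound.

\begin{lemma}\label{lem:move}
Fix a hard family and a rate function $\epsilon$. Suppose that a horizon-free learner satisfies $\EE_\theta\Reg^\infty_T\le C_1T\epsilon(T)$ for all $|\theta|\le\theta_0$ and all $T\ge T_0$, where $C_1>0$. Then
\[
I(\epsilon)\ge\frac{\kappa(b-a)\log2}{2C_1}.
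\]
\end{lemma}
\begin{proof}
For $S\ge T_0$, Lemma~\ref{lem:three}(i) at the horizon $2S$ gives
\[
\kappa|A_\theta(2S)-A_\theta(S)|\le C_1\epsilon(2S)\le\frac{C_1}{\log2}\int_S^{2S}\frac{\epsilon(t)}t\,dt .
\]
The learner is horizon-free, so these inequalities concern the same sequence $A_\theta$ and can be added. For powers of two with $T_0\le S\le U$,
\begin{equation}\label{eq:move}
|A_\theta(U)-A_\theta(S)|\le\frac{C_1}{\kappa\log2}\int_S^U\frac{\epsilon(t)}t\,dt .
\end{equation}
Fix $0<\eta<(b-a)/3$. For large $T$, set $\theta:=2C_1\epsilon(T)/\eta\le\theta_0$. Let $U$ be the largest power of two not exceeding $T$, and let $S$ be the largest power of two not exceeding $\min\{U,\eta^2/(K\theta^2)\}$. Note that $S\to\infty$ as $T\to\infty$.

Under both $\theta$ and $-\theta$, we have $\EE\,\Gap_{1:U}\le\EE\,\Reg^\infty_T\le\eta\theta U$. Lemma~\ref{lem:three}(ii) and (iii) therefore give
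\[
A_{-\theta}(U)-A_\theta(U)\ge b-a-2\eta,\qquad A_{-\theta}(S)-A_\theta(S)\le\eta .
\]
Applying \eqref{eq:move} to $\theta$ and $-\theta$ yields
\[
0<b-a-3\eta\le\frac{2C_1}{\kappa\log2}\int_S^U\frac{\epsilon(t)}t\,dt .
\]
In particular, $S<U$, and so $S\ge\eta^2/(2K\theta^2)=\zeta\,\epsilon(T)^{-2}$ for a constant $\zeta>0$ that does not depend on $T$. Hence
\[
\int_S^U\frac{\epsilon(t)}t\,dt\le\int_{\epsilon(T)^{-2}}^T\frac{\epsilon(t)}t\,dt+\epsilon(S)\big(\log(1/\zeta)\big)_+ .
\]
Let $T\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (lower bound).} In the problem of Section~\ref{sec:option}, suppose that a learner's limit superior is less than $C_1$. Lemma~\ref{lem:move} then applies with $\epsilon=1/L$ to each family of Lemma~\ref{lem:family}. Since $L(T)^2\ge\log T$, Lemma~\ref{lem:clock}(ii) gives $I(1/L)\le1$. Thus $C_1\ge\kappa(\log2)/2$. Letting $\kappa\uparrow1/2=GD$ proves the lower bound.

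\textbf{Step 2 (the learner).} Consider any bounded problem and fix an integer $N\ge1$. For $k\ge0$, define real numbers $\tau_k$ by $\Lambda(\tau_k)=k/(N+3)$. They exist by Lemma~\ref{lem:clock}(ii), and $\tau_{k+1}/\tau_k\to\infty$ by Lemma~\ref{lem:clock}(iii). In round $\lceil\tau_k\rceil$, the learner computes
\[
\cS^k:=\cS_{\lceil\tau_k\rceil}(\beta_k,\bar\lambda),\qquad\text{where now }\beta_k:=M\tau_k^{-1/4}.
\]
Let $J_k$ be the interval of prices that occur in $\cS^k$, with length $|J_k|$ and midpoint $m_k$. Joining two points of $\cS^k$ with the extreme prices gives an affine map $\xi_k:J_k\to\cX$ such that $(\xi_k(\lambda),\lambda)\in\cS^k$. For $\lambda,\lambda'\in J_k$ and $\delta\ge0$,
\begin{equation}\label{eq:xi}
|\lambda-\lambda'|\le\delta|J_k|\quad\Longrightarrow\quad\|\xi_k(\lambda)-\xi_k(\lambda')\|\le\delta D .
\end{equation}
Extend $\xi_k$ to $\RR$ by first projecting its argument onto $J_k$. Let $\alpha_k(t)$ be the projection of $(N+4)(\Lambda(t)-\Lambda(\tau_k))$ onto $[0,1]$. For $k\ge N$ and real $t\in[\tau_k,\tau_{k+1})$, set
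\begin{equation}\label{eq:lam}
\lambda(t):=\frac1N\sum_{j=k-N}^{k-1}m_j+\frac{\alpha_k(t)}N\,(m_k-m_{k-N}).
\end{equation}
In the rounds of this interval, the learner plays $x_t:=\xi_{k-N}(\lambda(t))$. Before time $\tau_N$, it plays arbitrarily. The price is thus a moving average of midpoints, and it pauses before each change of the map $\xi$.

\textbf{Step 3 (nested sets).} Fix a large $T$. Let $k$ satisfy $\tau_k\le T<\tau_{k+1}$, and let $i:=k-N-1$. Since $\Lambda(T)-\Lambda(\tau_i)\le(N+2)/(N+3)<1$, Lemma~\ref{lem:clock}(ii) gives $\tau_i\ge\log^{12}T$. In particular, $\beta_i\le M/\log^3T$.

Let $E$ be the event that $\Delta_{\lceil\tau_j\rceil}\le\beta_j$ for all $i\le j\le k$. By Markov's inequality and Lemma~\ref{lem:conc}, $\Pr(E^c)\le(N+2)C_0^2n/\log^6T$. On $E$, (S3) and (S1) give
\[
\cS^i\supseteq\cS^{i+1}\supseteq\dots\supseteq\cS^k,\qquad H\le V^\star+6\beta_i\ \text{ on }\cS^i .
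\]

\textbf{Step 4 (a common price).} By Lemma~\ref{lem:clock}(iii), $\Lambda(T)-\Lambda(T')\le\frac1{N+3}-\frac1{N+4}$ for large $T$. Any $t\in[T',T]$ with $t<\tau_k$ therefore satisfies $t\ge\tau_{k-1}$, $\alpha_{k-1}(t)=1$ and $\alpha_k(t)=0$. It follows that \eqref{eq:lam} holds with this single $k$ throughout $[T',T]$. For the rounds in this interval, $x_t=\xi_{j(t)}(\lambda(t))$ with $j(t)\in\{i,i+1\}$.

Work on $E$, and let $\lambda^\circ:=\lambda(T/2)$. For $t\in[T',T]$, the price $\lambda(t)$ is a convex combination of $m_{i+1},\dots,m_k$, so it lies in $J_{i+1}\subseteq J_i$. Since $m_k\in J_{i+1}$, we also have $|m_k-m_{i+1}|\le|J_{i+1}|/2$. Hence
\[
|\lambda(t)-\lambda^\circ|\le\frac{N+4}{2N}\,|\Lambda(t)-\Lambda(T/2)|\,|J_{j(t)}| .
\]
The pair $(\xi_{j(t)}(\lambda^\circ),\lambda^\circ)$ lies in $\cS^i$. By \eqref{eq:xi} and the Lipschitz continuity of $H$ in $x$,
\[
H(x_t,\lambda^\circ)-V^\star\le6\beta_i+\frac{N+4}{2N}\,GD\,|\Lambda(t)-\Lambda(T/2)|\qquad(T'\le t\le T).
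\]
For $t<T'$, comparing $x_t$ with $\xi_i(\lambda^\circ)$ bounds the left side by $6\beta_i+GD$.

Apply Lemma~\ref{lem:price} with the constant price $\lambda^\circ$ on $E$, and use $\Reg^\infty_T\le GDT$ outside $E$. Lemma~\ref{lem:clock}(iii) gives, uniformly in $\bP^\star$,
\[
\EE\,\Reg^\infty_T\le\frac{N+4}{2N}\,GD\,(\log2+o(1))\frac T{L(T)}+O\Big(\frac T{\log^3T}\Big).
\]
The last term is $o(T/L(T))$ by Lemma~\ref{lem:clock}(i). Taking the infimum over $N$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}

We first record two properties of Algorithm~\ref{alg:avg}, whose formula defines $x_t$ for all real $t>0$. For $t\le t'$,
\[
w(x_{t'}-x_t)=\int_t^{t'}y_{\lceil u\rceil}\,\omega(du)-\int_{s(t)}^{s(t')}y_{\lceil u\rceil}\,\omega(du),
\]
and the two intervals have the same $\omega$-mass. Together with the convexity of $V$, this gives
\begin{equation}\label{eq:avg}
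\|x_{t'}-x_t\|\le\frac Dw\,\omega([t,t']),\qquad \EE\,\Gap(x_t)\le\sup_{u\ge s(t)}\EE\,\Gap(y_{\lceil u\rceil}).
\end{equation}

\textbf{(i) implies (ii).} Run Algorithm~\ref{alg:avg} with $0<w<I(\epsilon)$ on the empirical minimizers $y_t=\hat x_t$, for which $\EE\,\Gap(y_t)\le2C_0M\sqrt{n/t}$. For large $T$, we have $s(T)\ge\epsilon(T)^{-2}$. Lemma~\ref{lem:fixed} with $x=x_T$ and \eqref{eq:avg} give
\[
\EE\,\Reg^\infty_T\le2C_0M\sqrt n\,T\epsilon(T)+\frac{GD}w\sum_{t=1}^T\omega([t,T]).
\]
The sum is at most $\int_1^T\epsilon(u)\,du$. Since $\epsilon(u)\le\epsilon(T)\sqrt{T/u}$ for all sufficiently large $u\le T$, this integral is at most $2T\epsilon(T)+O(1)$. Finally, $T\epsilon(T)\to\infty$.

\textbf{(ii) implies (iii).} The problem of Section~\ref{sec:inventory} is bounded.

\textbf{(iii) implies (i).} We use the category argument behind the uniform boundedness principle. Let $\mathcal D$ be the complete metric space of probability densities on $[0,1]$ with the $L^1$ distance. Associate with $\nu\in\mathcal D$ the distribution $\bP^\star=\frac12\nu+\frac12\delta_1$.

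For fixed $T$, the map $\nu\mapsto\EE_\nu\Reg^\infty_T$ is continuous. Indeed, suppose that $\bP^\star$ changes by $\delta$ in total variation. By \eqref{eq:dual}, the worst-case loss at every decision and radius changes by at most $M\delta$, so the regret of a fixed decision sequence changes by at most $2MT\delta$. The law of the decision sequence changes by at most $T\delta$, and the regret is bounded by $GDT$.

The sets $\{\nu:\EE_\nu\Reg^\infty_T\le jT\epsilon(T)\text{ for all }T\}$, for $j=1,2,\dots$, are therefore closed, and they cover $\mathcal D$ by (iii). By Baire's theorem, one of them contains an open ball. Let $\nu$ be its center, and let $z_0\in(0,1)$ be a median of $\nu$. For $a<z_0<b$ close to $z_0$, let $\nu^-$ and $\nu^+$ be the conditional densities of $\nu$ on $[0,a]$ and $[b,1]$, and set
\[
\nu_\theta:=(\tfrac12+2\theta)\nu^-+(\tfrac12-2\theta)\nu^+,\qquad\bP_\theta:=\tfrac12\nu_\theta+\tfrac12\delta_1 .
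\]
As $a,b\to z_0$ and $\theta\to0$, we have $\nu_\theta\to\nu$ in $L^1$. Fix $a$, $b$ and $\theta_0\le1/8$ such that all $\nu_\theta$ with $|\theta|\le\theta_0$ lie in the ball. By Lemma~\ref{lem:move}, it remains to show that $(\bP_\theta)$ is a hard family.

The function $\ell(x,\cdot)$ is $(x+1)$-Lipschitz. Moving mass $(1+\sigma)/4\le1/2$ from $1$ to $2$ costs $\rho(1+\sigma)$ and raises the expected loss by $(1+\sigma)(x+1)/4$. Thus $V_\theta(x)=f(x,\bP_\theta)+(x+1)/4$, and (H1) holds with $\kappa=1/4$ and $x_0=1$. Explicitly,
\[
V_\theta(x)=\tfrac12\,\EE_{z\sim\nu_\theta}[(x-z)_+]-\tfrac x4+\tfrac14 .
\]
This convex function has slope $\frac12(\frac12+2\theta)-\frac14=\theta$ on $[a,b]$, which gives (H2). Lastly, (H3) holds because
\[
\mathrm{KL}(\bP_\theta\|\bP_{-\theta})=\tfrac12\,\mathrm{kl}(\tfrac12+2\theta\,\|\,\tfrac12-2\theta)\le64\theta^2 .
\]

\textbf{The threshold.} Since $\log T\le L(T)^2\le\log^4T$ for $T\ge e$, Lemma~\ref{lem:clock}(ii) gives $I(1/L)=1$. If $\epsilon=o(1/L)$, then $\epsilon(T)^{-2}\ge\log T$ for large $T$. The integral that defines $I(\epsilon)$ is then at most $\sup_{t\ge\log T}\epsilon(t)L(t)$, which tends to zero. \qed

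\subsection{Proof of Proposition~\ref{prop:avg}}
Here $\omega([t,t'])=\Lambda(t')-\Lambda(t)$. Since $w<1$, Lemma~\ref{lem:clock}(ii) gives $s(t)\ge\log^{3/\gamma}t$ for large $t$. By \eqref{eq:avg}, $\EE\,\Gap(x_{T/2})=O(1/\log^3T)$. Lemma~\ref{lem:fixed} with $x=x_{T/2}$ now yields
\[
\EE\,\Reg^\infty_T\le O\Big(\frac T{\log^3T}\Big)+GD\,T'+\frac{GD}w\sum_{T'\le t\le T}|\Lambda(t)-\Lambda(T/2)| .
\]
The claim follows from Lemma~\ref{lem:clock}(i) and (iii). \qed

\end{document}
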